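\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\A{\mathcal{A}}
\def\tp{\mathrm{T}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf\LARGE A Generic Speed Limit for Iterative Learning Control of Continuous-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative learning control (ILC) can learn every trackable trajectory of a continuous-time linear time-invariant plant of relative degree one. This paper asks how fast it can do so. Let the plant have $p$ inputs and $q$ outputs, and let $r=\min\{p,q\}$. Fix an $M$-parameter family of iteration-invariant rational gains that differentiate the error at most once. For almost every plant of sufficiently high order, each gain of the family leaves a worst-case error of at least $e^{-O(k)}(k!)^{-m}$ as the number $k$ of trials grows, where $m$ is the largest number with $\sum_{j=1}^{r}\lceil jm\rceil\leq M$. For $p\neq q$ and the D-, PD- and PID-type families, real gains attain this exponent on a nonempty open set of plants. In particular, on such a set one redundant actuator or sensor raises the best D-type exponent from $1$ to $2$ for every $r$, although gains that invert the first Markov parameter generically reach at most $1+1/r$. The D-type limit is attained for almost every $2\times3$ plant, but not for almost every $2\times4$ plant.
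\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{I}{terative} learning control (ILC) corrects the input of a repetitive system by using the tracking error of the preceding trial \cite{akm}. Its most common updating laws are of the D-, PD- and PID-type, and have only a few gain matrices to tune (see the surveys \cite{bta,acm}). For continuous-time linear plants of relative degree one, Meng and Zhang \cite{mz} characterized the trackable trajectories. They also proved that one spectral radius condition on the gain makes both the inputs and the outputs converge, whether the plant is over-actuated or under-actuated. Their argument, which uses functional Cauchy sequences, gives a geometric rate.

It is known that special gains do better. If a D-type gain inverts the first Markov parameter, then the learning operator is an integral operator, and the usual Picard estimate bounds the error after $k$ trials by $e^{O(k)}/k!$. If the gain cancels the first $m$ coefficients in the high-frequency expansion of the learning operator, then the bound becomes $e^{O(k)}/(k!)^{m}$. The analysis of such rates for a \emph{given} iteration belongs to the theory of Picard--Lindel\"of iteration, where Nevanlinna \cite{nev} and Miekkala and Nevanlinna \cite{mn} studied superlinear convergence on finite intervals. In discrete time, where the lifted plant is a finite matrix, a deadbeat design even stops after finitely many trials \cite{mw}. To our knowledge, none of these works answers the following two problems for continuous-time ILC:
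\begin{enumerate}
\item[P1)] given a family of gains, which rate is out of reach for all of its members, even when the plant is known exactly?
\item[P2)] can this limit be attained, and how much of it is due to redundant actuators or sensors?
\end{enumerate}

Let the plant have $p$ inputs and $q$ outputs, and put $r=\min\{p,q\}$. The learning operator can be represented by an $r\times r$ matrix, so cancelling one of its coefficients takes $r^{2}$ equations. This suggests that $M$ parameters give an exponent of about $M/r^{2}$. We show that the correct count is
\begin{equation}\label{eq:m}
m(r,M)=\max\Big\{m\geq0:\ \sum_{j=1}^{r}\lceil jm\rceil\leq M\Big\}\approx\frac{2M}{r(r+1)},
\end{equation}
which is nearly twice as large when $r$ is large. The reason is that only the eigenvalues of the learning operator need to be small at high frequency, and its entries need not be. Our contributions, all for plants of relative degree one and of sufficiently high order, are as follows.
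\begin{enumerate}
\item[1)] We prove a lower bound for every $M$-parameter family of rational gains that differentiate the error at most once. For almost every plant, no member of the family has a factorial exponent above $m(r,M)$ (Theorem \ref{thm1}).

\item[2)] For all $p\neq q$, and for the D-, PD- and PID-type families and their extensions by further integrators, we construct an open set of plants on which real gains attain $m(r,M)$ exactly. For square plants, the generic D-type exponent is $1$, and for the other families our construction comes within less than $1$ of the limit (Theorem \ref{thm2}).

\item[3)] We show that the D-type limit is attained for almost every $2\times3$ or $3\times2$ plant. For $2\times4$ and $4\times2$ plants it is missed on an open set, so the open set in 2) cannot in general be replaced by a set of full measure (Theorem \ref{thm3}).
\end{enumerate}

Several of our tools have earlier sources. The dimension estimate behind 1) is a case of a theorem of Eisenbud and Frenkel \cite[Appendix]{mus}, and Goresky, Kottwitz and MacPherson \cite{gkm} computed finer codimensions of the same kind. We include an elementary proof of the case that we need. The construction in 2) starts from the decomposition of the matrix algebra under Kostant's principal $\mathfrak{sl}_{2}$ \cite{kos}. The use of a Grassmannian and of the parity of its degree in 3) is taken from the work of Brockett and Byrnes \cite{bb} on pole placement, where real gains are also known to fall short of the parameter count in some dimensions \cite{eg}. The reduction to Hermitian matrices of rank two is familiar from phase retrieval \cite{bcmn}. Pole placement and zero assignment \cite{krw} prescribe a polynomial in one variable. Here we must prescribe the Newton polygon of a polynomial in two variables, and the square D-type case shows that counting parameters does not by itself give the answer.

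Section \ref{sec2} sets up the problem. Section \ref{sec3} proves the lower bound, and Section \ref{sec4} deals with its attainment. Section \ref{sec5} gives examples and Section \ref{sec6} concludes.

{\it Notations:} We use the Euclidean norm and the induced matrix norm, $\|\cdot\|_{\infty}$ is the supremum norm on $[0,T]$, and $\rho(\cdot)$ is the spectral radius. The standard basis vectors are $v_{1},v_{2},\ldots$. For a scalar or matrix power series $f(z)$, $\ord f$ is its order of vanishing at $z=0$, with $\ord0=\infty$. The ring $\A_{L}=\R[z]/(z^{L})$ is identified with $\R^{L}$, and $\R[z]_{<a}$ is the space of polynomials of degree less than $a$. Dimensions are those of real semialgebraic sets. We use three standard facts \cite[Sections 2.8 and 9.3]{bcr}: projections do not increase dimension; a family of sets of dimension $e$ over a base of dimension $b$ has dimension $b+e$; and a set of positive codimension lies in the zero set of a nonzero polynomial.

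\section{Problem Statement}\label{sec2}

Consider a plant that runs on $[0,T]$ in each trial $k=0,1,2,\ldots$, described by
\begin{equation}\label{eq:plant}
Y_{k}(s)=G(s)U_{k}(s)+Y_{\rm free}(s),\qquad G(s)=C(sI-A)^{-1}B.
\end{equation}
Here $A\in\R^{n\times n}$, $B\in\R^{n\times p}$, $C\in\R^{q\times n}$, and $Y_{\rm free}$ is the response to an initial state and a disturbance that are the same in all trials. Put $r=\min\{p,q\}$ and $\ell=\max\{p,q\}$. The updating law is
\begin{equation}\label{eq:law}
U_{k+1}(s)=U_{k}(s)+\Gamma(s)E_{k}(s),\qquad e_{k}=y_{d}-y_{k}.
\end{equation}
Following \cite{mz}, we assume throughout that
\begin{enumerate}
\item[C1)] the plant has relative degree one, that is, $CB$ has rank $r$;
\item[C2)] $\Gamma(s)$ is a real rational matrix, and $s^{-1}\Gamma(s)$ is bounded as $s\to\infty$.
\end{enumerate}
With $z=1/s$, write
\[
G(s)=zH(z),\quad H(z)=\sum_{a\geq0}H_{a}z^{a},\quad H_{a}=CA^{a}B,\qquad \Gamma(s)=sK(z).
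\]
Both $H$ and $K$ are analytic at $z=0$, and we refer to them as the plant and the gain. A gain is called a \emph{$\nu$-term gain} if $K$ is a polynomial of degree less than $\nu$. The cases $\nu=1,2,3$ are the D-, PD- and PID-type laws.

We call $y_{d}$ \emph{trackable} if some continuous input $u_{d}$ generates it. For continuously differentiable $y_{d}$, this agrees with the notion in \cite{mz}, by Theorems 1 and 2 there. If $y_{d}$ is trackable and $u_{0}$ is continuous, then (\ref{eq:plant}) and (\ref{eq:law}) give
\begin{equation}\label{eq:err}
E_{k}=zW_{k}(z)\,(U_{d}-U_{0}),\qquad W_{k}=(I-HK)^{k}H=H(I-KH)^{k},
\end{equation}
which is read as a causal convolution on $[0,T]$. The worst-case error over the trackable trajectories is
\[
\varepsilon_{k}=\sup\big\{\|e_{k}\|_{\infty}:\ u_{0},u_{d}\ \hbox{continuous},\ \|u_{d}-u_{0}\|_{\infty}\leq1\big\}.
\]

\begin{defi}\label{def1}
The \emph{learning operator} is the $r\times r$ matrix $F=I-HK$ if $q\leq p$, and $F=I-KH$ if $q>p$. If
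\[
\det(\lambda I-F(z))=\lambda^{r}+c_{1}(z)\lambda^{r-1}+\cdots+c_{r}(z),
\]
then the \emph{learning exponent} is $\mu(H,K)=\min_{1\leq j\leq r}(\ord c_{j})/j$. The supremum of $\mu(H,K)$ over all real $\nu$-term gains is denoted by $\mu_{\nu}(H)$.
\end{defi}

\begin{defi}\label{def2}
A property holds for \emph{almost every plant} if it holds whenever a certain nonzero polynomial in $H_{0},\ldots,H_{L-1}$ does not vanish. It holds \emph{on an open set of plants} if it holds whenever $(H_{0},\ldots,H_{L-1})$ lies in a certain nonempty open set.
\end{defi}

For $n\geq rL$, the polynomial map $(A,B,C)\mapsto(H_{0},\ldots,H_{L-1})$ is onto, as a block shift realization shows. For each such $n$, Definition \ref{def2} therefore describes a set of triples $(A,B,C)$ of full measure, respectively a nonempty open set. All our statements about $\nu$-term gains use $L\leq2\nu\ell$, so they apply to each order $n\geq2\nu pq$.

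{\it Problem statement.} For a given family of gains, find the largest learning exponent that is achieved on more than a negligible set of plants.

Some plants have to be excluded, since $G(s)=H_{0}/s$ is learned in one trial. Replacing $(H,K)$ by $(H^{\tp},K^{\tp})$ exchanges the cases $q<p$ and $q>p$ and transposes $F$. Hence, in proofs about $\mu$, we always take $q=r$ and $p=\ell$.

Two preliminary lemmas are needed. The first shows that $\mu$ is the exact rate of learning. It is in the spirit of \cite{nev,mn}, and we prove it in the two-sided form that we use.

\begin{lem}\label{lem1}
If $\mu=\mu(H,K)$ is finite, then there are $\alpha,\beta>0$, depending on $H$, $K$ and $T$, such that
\[
\alpha^{k}(k!)^{-\mu}\leq\varepsilon_{k}\leq\beta^{k}(k!)^{-\mu}
\]
for all sufficiently large $k$. If $\mu=\infty$, then $\varepsilon_{k}=0$ for $k\geq r$.
\end{lem}

The second is the dimension estimate mentioned in Section \ref{sec1}.

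\begin{lem}\label{lem2}
Let $0\leq n_{j}\leq L$ be integers, $1\leq j\leq r$. The set of $F\in\A_{L}^{r\times r}$ whose characteristic coefficients satisfy $c_{j}\equiv0\pmod{z^{n_{j}}}$ for all $j$ has codimension at least $n_{1}+\cdots+n_{r}$.
\end{lem}

Both lemmas are proved in the Appendix.

\section{Speed Limits}\label{sec3}

\subsection{Specific Bounds}

We say that a family of gains has \emph{at most $M$ parameters} if, for every $L$, its truncations modulo $z^{L}$ lie in a semialgebraic set of dimension at most $M$. This covers every family whose Taylor coefficients depend rationally on $M$ real numbers. The $\nu$-term gains have $M=\nu pq$.

The sum in (\ref{eq:m}) is a nondecreasing, left-continuous and unbounded function of $m$, so the maximum exists. Since $x\leq\lceil x\rceil<x+1$,
\begin{equation}\label{eq:mb}
\frac{2(M-r)}{r(r+1)}\leq m(r,M)\leq\frac{2M}{r(r+1)},
\end{equation}
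with equality on the right whenever the right-hand side is an integer.

\begin{thm}\label{thm1}
Let a family of gains satisfy C2) and have at most $M$ parameters, and put $m=m(r,M)$. Then for almost every plant, with $L=\lfloor rm\rfloor+1$ in Definition \ref{def2}, every gain $K$ of the family satisfies $\mu(H,K)\leq m$. Consequently, for each such plant and gain and each $T>0$, there is $\alpha>0$ with
\[
\varepsilon_{k}\geq\alpha^{k}(k!)^{-m}\quad\hbox{for all sufficiently large }k.
\]
In particular, for almost every plant,
\[
\mu_{\nu}(H)\leq m_{\nu}\triangleq m(r,\nu pq)\leq\frac{2\nu\ell}{r+1}.
\]
\end{thm}

\begin{rem}\label{rem1}
The exceptional set in Theorem \ref{thm1} depends on the family only. The gain may be chosen after the plant is given, with exact knowledge of it and with no bound on its size. Thus no tuning within a fixed finite-parameter family gives finite-iteration convergence for a generic plant of sufficiently high order.
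\end{rem}

The usual way to satisfy the convergence condition $\rho(F(0))<1$ of \cite{mz} is to take a one-sided inverse of $CB$ as the D-type gain, so that $F(0)=0$. These gains obey a separate limit.

\begin{cor}\label{cor1}
Let $p\neq q$. For almost every plant, every D-type gain with $F(0)=0$ satisfies $\mu(H,K)\leq1+m(r,r(\ell-r))$. For $\ell=r+1$, this bound is $1+1/r$.
\end{cor}

\subsection{Technical Proofs}

\begin{IEEEproof}[Proof of Theorem \ref{thm1}]
Put $n_{j}=\lfloor jm\rfloor+1\leq L$. For $m'$ slightly larger than $m$ we have $\lceil jm'\rceil=n_{j}$ for all $j$, so the maximality of $m$ gives $\sum_{j}n_{j}\geq M+1$. Moreover, $\mu(H,K)>m$ holds if and only if
\begin{equation}\label{eq:cond}
c_{j}\equiv0\pmod{z^{n_{j}}},\qquad1\leq j\leq r,
\end{equation}
and this depends only on $H$ and $K$ modulo $z^{L}$.

Let $\mathcal{S}\subset\A_{L}^{\ell\times r}$ be a semialgebraic set of dimension at most $M$ that contains the truncated gains. Let $\mathcal{I}$ be the set of pairs $(K,H)\in\mathcal{S}\times\A_{L}^{r\times\ell}$ that satisfy (\ref{eq:cond}). If $(K,H)\in\mathcal{I}$, then $F(0)$ is nilpotent, because every $n_{j}\geq1$. Hence $H_{0}K(0)$ is invertible, and $K$ has a left inverse over $\A_{L}$. For this $K$, the affine map $H\mapsto I-HK$ is therefore onto $\A_{L}^{r\times r}$. By Lemma \ref{lem2}, the fiber of $\mathcal{I}$ over $K$ has codimension at least $M+1$ in $\A_{L}^{r\times\ell}$. It follows that
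\[
\dim\mathcal{I}\leq M+r\ell L-(M+1)<r\ell L.
\]
The projection of $\mathcal{I}$ to $\A_{L}^{r\times\ell}$ thus lies in the zero set of a nonzero polynomial. Outside this set, $\mu(H,K)\leq m$ for the whole family. Lemma \ref{lem1} and (\ref{eq:mb}) give the remaining assertions.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor1}]
Put $m'=m(r,r(\ell-r))$ and $L=\lfloor rm'\rfloor+2$. If $F=zF'$, then the characteristic coefficients $c_{j}'$ of $F'$ satisfy $c_{j}=z^{j}c_{j}'$. Hence $\mu>1+m'$ means that $\ord c_{j}'\geq\lfloor jm'\rfloor+1$ for all $j$. By Lemma \ref{lem2}, applied to $F'\in\A_{L-1}^{r\times r}$, the matrices $F\in\A_{L}^{r\times r}$ with $F(0)=0$ and $\mu>1+m'$ form a set of codimension at least $r^{2}+r(\ell-r)+1=r\ell+1$. The preceding proof now applies with $\mathcal{S}=\R^{\ell\times r}$. Finally, $m(r,r)=1/r$ by (\ref{eq:m}).
\end{IEEEproof}

\section{ILC Synthesis at the Speed Limit}\label{sec4}

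\subsection{Attainment Results}

To attain the limit on an open set, we look for one plant and one gain at which the design equations hold and have a surjective derivative with respect to the gain. The first lemma expresses this as a problem of linear algebra.

\begin{lem}\label{lem3}
Let $1\leq n_{1}\leq\cdots\leq n_{r}$ be integers, and let $F_{*}(z)$ be a real $r\times r$ polynomial matrix with $F_{*}^{r}=0$. Let $K_{*}$ be an $\ell\times r$ $\nu$-term gain, and let $J(z)$ be a real rational $r\times\ell$ matrix, analytic at $0$, with $JK_{*}=I$. Suppose that the linear map
\begin{equation}\label{eq:Lam}
\Lambda:\ \Delta\mapsto\Big(\tr\big(F_{*}^{j-1}J\Delta\big)\bmod z^{n_{j}}\Big)_{j=1}^{r}
\end{equation}
sends the space of $\nu$-term gains onto $\bigoplus_{j}\A_{n_{j}}$. Then $\mu_{\nu}(H)\geq\min_{j}n_{j}/j$ on an open set of plants, with $L=n_{r}$.
\end{lem}

To choose $F_{*}$, define $r\times r$ matrices by
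\[
S_{+}v_{b}=v_{b-1},\qquad S_{-}v_{b}=b(r-b)v_{b+1},\qquad1\leq b\leq r,
\]
where $v_{0}=v_{r+1}=0$. For an integer $h\geq1$, put
\begin{equation}\label{eq:F}
g(z)=\exp(z^{h}S_{-}),\qquad F_{*}(z)=g(z)S_{+}g(z)^{-1},\qquad a_{j}=h(2j-1).
\end{equation}
The matrices $g$, $g^{-1}$ and $F_{*}$ are polynomial, and $F_{*}^{r}=0$. The next lemma shows that a square block of the gain controls exactly the first $a_{j}$ coefficients of the $j$th equation.

\begin{lem}\label{lem4}
The map $\Delta_{0}\mapsto\big(\tr(F_{*}^{j-1}\Delta_{0})\big)_{j=1}^{r}$ is a linear bijection from the real $r\times r$ polynomial matrices of degree less than $h$ onto $\bigoplus_{j}\R[z]_{<a_{j}}$.
\end{lem}

The remaining coefficients will be controlled through simple poles of $J$. For $n_{j}\geq a_{j}$, let $\mathcal{Q}_{j}$ be the quotient of the vector space $\A_{n_{j}}$ by $\R[z]_{<a_{j}}$.

\begin{lem}\label{lem5}
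If $\zeta$ runs through $n_{j}-a_{j}$ distinct nonzero real numbers, then the classes of $1/(z-\zeta)$ form a basis of $\mathcal{Q}_{j}$. Moreover, for every real $\zeta\neq0$, every $y\in\R^{r}$ and every polynomial row vector $\xi(z)$ of degree less than $h$,
\begin{equation}\label{eq:pole}
\frac{\xi(z)F_{*}(z)^{j-1}y}{z-\zeta}=\frac{\xi(\zeta)F_{*}(\zeta)^{j-1}y}{z-\zeta}\quad\hbox{in }\mathcal{Q}_{j}.
\end{equation}
\end{lem}

These three lemmas lead to the converse of Theorem \ref{thm1}.

\begin{thm}\label{thm2}
Consider the plant (\ref{eq:plant}) under C1) and the law (\ref{eq:law}) with real $\nu$-term gains.
\begin{enumerate}
\item If $p\neq q$, then for every $\nu\geq1$ we have $\mu_{\nu}(H)=m_{\nu}$ on an open set of plants.
\item If $p=q$, then $\mu_{1}(H)=1$ whenever $\tr(H_{0}^{-1}H_{1})\neq0$, and hence for almost every plant.
\item If $p=q$ and $\nu\geq2$, then on an open set of plants
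\[
m_{\nu}\geq\mu_{\nu}(H)\geq\nu+\frac{r-1}{r}\Big\lfloor\frac{\nu r}{r+1}\Big\rfloor>m_{\nu}-1.
\]
The two bounds on $\mu_{\nu}(H)$ coincide when $r+1$ divides $\nu$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem2}
For $\ell=r+1$, (\ref{eq:mb}) gives $m_{\nu}=2\nu$ for every $r$. Thus, on an open set of plants, a single extra actuator or sensor improves the best D-type rate from $(k!)^{-1}$ to $(k!)^{-2}$, up to exponential factors, however many channels the plant has. If $r\geq2$, Corollary \ref{cor1} shows that for almost all of these plants no optimal gain inverts $CB$. The optimal $F(0)$ is nilpotent but not zero. Since $\rho(F(0))=0$, the optimal gains satisfy the convergence conditions of \cite[Theorems 3 and 4]{mz}, so the inputs converge as well.
\end{rem}

\begin{rem}\label{rem3}
The gains of Theorem \ref{thm2} depend on the exact values of finitely many Markov parameters. The theorem says that every plant in the open set has its own optimal gain. It does not say that one gain keeps the exponent when the plant is perturbed; a small perturbation leaves $\rho(F(0))$ small but usually positive. The results concern the limit $k\to\infty$, and make no claim about transients.
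\end{rem}

\subsection{Further Discussions}

The design equations are nonlinear, so they can have real solutions for some plants and none for others. We examine this in the two smallest non-square cases with $r\geq2$. The first has the input and output dimensions of the examples in \cite{mz}.

\begin{thm}\label{thm3}
Consider the plant (\ref{eq:plant}) under C1) and real D-type gains.
\begin{enumerate}
\item If $(r,\ell)=(2,3)$, then $\mu_{1}(H)=m_{1}=2$ for almost every plant.
\item If $(r,\ell)=(2,4)$, then $\mu_{1}(H)=m_{1}=5/2$ on one open set of plants, and $\mu_{1}(H)=2$ on another.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem4}
By part 2), the best real exponent need not have a single generic value. For $p\neq q$, Theorems \ref{thm1} and \ref{thm2} determine its essential supremum over the plants of any order $n\geq2\nu pq$, which is $m_{\nu}$.
\end{rem}

\subsection{Technical Proofs}

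\begin{IEEEproof}[Proof of Lemma \ref{lem3}]
Consider the real polynomial equations
\begin{equation}\label{eq:tr}
\tr\big((I-HK)^{j}\big)\equiv0\pmod{z^{n_{j}}},\qquad1\leq j\leq r,
\end{equation}
in the $\nu$-term gain $K$ and in $H_{0},\ldots,H_{n_{r}-1}$. Put $H_{*}=(I-F_{*})J$. Then $I-H_{*}K_{*}=F_{*}$ is nilpotent, so $(H_{*},K_{*})$ solves (\ref{eq:tr}) and $H_{*}(0)$ has rank $r$.

At this solution, the derivative of the $j$th equation with respect to $K$ in the direction $\Delta$ is
\[
-j\tr\big(F_{*}^{j-1}(I-F_{*})J\Delta\big)\equiv-j(\Lambda_{j}-\Lambda_{j+1})\pmod{z^{n_{j}}},
\]
where $\Lambda_{j}$ is the $j$th component of $\Lambda(\Delta)$ and $\Lambda_{r+1}=0$. Since $n_{j}\leq n_{j+1}$, the map $(\Lambda_{j})_{j}\mapsto(-j(\Lambda_{j}-\Lambda_{j+1}))_{j}$ is well defined on $\bigoplus_{j}\A_{n_{j}}$. It is block triangular with invertible diagonal blocks. The derivative is therefore onto, and the implicit function theorem gives a real solution $K$ of (\ref{eq:tr}) for every $H$ whose first $n_{r}$ coefficients are close to those of $H_{*}$.

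For this solution and $m=\min_{j}n_{j}/j$, we have $\ord\tr F^{i}\geq im$ for $1\leq i\leq r$. Newton's identities $jc_{j}=-\sum_{i=1}^{j}c_{j-i}\tr F^{i}$, with $c_{0}=1$, then give $\ord c_{j}\geq jm$ by induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem4}]
The commutator $S_{0}=[S_{+},S_{-}]$ satisfies $S_{0}v_{b}=(r+1-2b)v_{b}$, so $[S_{0},S_{\pm}]=\pm2S_{\pm}$. These three matrices give a representation of $\mathfrak{sl}_{2}$ on $\R^{r\times r}$ by commutators. For $1\leq j\leq r$, the nonzero matrix $S_{+}^{j-1}$ commutes with $S_{+}$ and has weight $2j-2$. It therefore generates an irreducible submodule of dimension $2j-1$, with basis
\[
B_{j,a}=\frac{1}{a!}(\ad S_{-})^{a}\big(S_{+}^{j-1}\big),\qquad0\leq a\leq2j-2,
\]
and $B_{j,a}=0$ for larger $a$ \cite[Section 7]{hum}. These submodules are pairwise nonisomorphic, so their sum is direct. As $\sum_{j}(2j-1)=r^{2}$, the matrices $B_{j,a}$ form a basis of $\R^{r\times r}$.

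By (\ref{eq:F}), $F_{*}^{j-1}=\sum_{a=0}^{2j-2}z^{ha}B_{j,a}$. For $\Delta_{0}=\sum_{e=0}^{h-1}z^{e}\Delta_{0,e}$, this gives
\[
\tr\big(F_{*}^{j-1}\Delta_{0}\big)=\sum_{a=0}^{2j-2}\sum_{e=0}^{h-1}z^{ha+e}\tr(B_{j,a}\Delta_{0,e}).
\]
The exponents $ha+e$ run once through $0,\ldots,a_{j}-1$. The trace pairing is nondegenerate, so the numbers $\tr(B_{j,a}\Delta_{0,e})$ are linear coordinates of $\Delta_{0}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem5}]
The coefficients of $z^{a}$ with $a_{j}\leq a<n_{j}$ are coordinates on $\mathcal{Q}_{j}$. For $1/(z-\zeta)$ they equal $-\zeta^{-a-1}$, so the first assertion follows from the Vandermonde determinant. By Lemma \ref{lem4}, the polynomial $P=\xi F_{*}^{j-1}y=\tr(F_{*}^{j-1}y\xi)$ has degree less than $a_{j}$. So does $(P(z)-P(\zeta))/(z-\zeta)$, which proves (\ref{eq:pole}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm2}]
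The upper bound $\mu_{\nu}\leq m_{\nu}$ holds on a dense open set by Theorem \ref{thm1}. In parts 1) and 3), it is thus enough to prove the lower bounds on an open set.

{\it Part 1):} Take $h=\nu$ in (\ref{eq:F}) and $n_{j}=\lceil jm_{\nu}\rceil$. Since $\ell\geq r+1$, we have $\sum_{j}2\nu j\leq\nu r\ell$, and so $m_{\nu}\geq2\nu$. Hence $n_{j}>a_{j}$, and
\[
\sum_{j=1}^{r}(n_{j}-a_{j})\leq\nu r\ell-\nu r^{2}=(\ell-r)\,\nu r.
\]
We can therefore choose a set $Z$ of $\sum_{j}(n_{j}-a_{j})$ nonzero real numbers, and give each $\zeta\in Z$ two labels $j(\zeta)\in\{1,\ldots,r\}$ and $i(\zeta)\in\{1,\ldots,\ell-r\}$, such that
\begin{enumerate}
\item[a)] for each $j$, exactly $n_{j}-a_{j}$ points have $j(\zeta)=j$;
\item[b)] for each $i$, at most $\nu r$ points have $i(\zeta)=i$.
\end{enumerate}
The first label names the equation that the point serves, and the second names the redundant channel that carries it. For a parameter $\eta>0$, put
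\[
K_{*}=\begin{bmatrix}I\\0\end{bmatrix},\qquad
J=\begin{bmatrix}I&J_{1}&\cdots&J_{\ell-r}\end{bmatrix},\qquad
J_{i}(z)=\sum_{i(\zeta)=i}\frac{\eta^{j(\zeta)}g(\zeta)v_{j(\zeta)}}{z-\zeta}.
\]
Then $JK_{*}=I$. Split a $\nu$-term gain $\Delta$ into its upper $r\times r$ block $\Delta_{0}$ and its remaining rows $\xi_{1},\ldots,\xi_{\ell-r}$, so that
\[
\tr\big(F_{*}^{j-1}J\Delta\big)=\tr\big(F_{*}^{j-1}\Delta_{0}\big)+\sum_{i}\xi_{i}F_{*}^{j-1}J_{i}.
\]
By Lemma \ref{lem4}, $\Lambda$ is onto as soon as the last sum defines a surjection from the rows $(\xi_{i})_{i}$ to $\bigoplus_{j}\mathcal{Q}_{j}$. By (\ref{eq:pole}) and (\ref{eq:F}), the class of this sum in $\mathcal{Q}_{j}$, divided by $\eta^{j}$, is
\begin{equation}\label{eq:eta}
\sum_{j(\zeta)\geq j}\eta^{j(\zeta)-j}\,\frac{\xi_{i(\zeta)}(\zeta)\,g(\zeta)\,v_{j(\zeta)-j+1}}{z-\zeta}.
\end{equation}
The points with $j(\zeta)<j$ drop out because $S_{+}^{j-1}v_{j(\zeta)}=0$. The linear map (\ref{eq:eta}) is polynomial in $\eta$, and at $\eta=0$ it equals
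\[
\sum_{j(\zeta)=j}\frac{\varphi_{i(\zeta)}(\zeta)}{z-\zeta},\qquad\varphi_{i}(z)=\xi_{i}(z)g(z)v_{1}.
\]

The $b$th entry of $g(z)v_{1}$ is a nonzero multiple of $z^{\nu(b-1)}$. As $\xi_{i}$ ranges over the rows of degree less than $\nu$, the polynomial $\varphi_{i}$ thus ranges over all of $\R[z]_{<\nu r}$. By b) and Lagrange interpolation, the values $\varphi_{i(\zeta)}(\zeta)$, $\zeta\in Z$, can be prescribed independently. By a) and Lemma \ref{lem5}, the map (\ref{eq:eta}) is then onto $\bigoplus_{j}\mathcal{Q}_{j}$ at $\eta=0$. It remains onto for small $\eta>0$, and Lemma \ref{lem3} gives $\mu_{\nu}(H)\geq m_{\nu}$ on an open set.

{\it Part 2):} The gain $K=H_{0}^{-1}$ gives $F(0)=0$, and hence $\mu\geq1$. If a constant gain has $\mu>1$, then $\ord c_{j}\geq2$ for all $j$, so
\[
\det H(z)\det K=\det(I-F)=1+c_{1}+\cdots+c_{r}=1+O(z^{2}).
\]
The logarithmic derivative at $z=0$ gives $\tr(H_{0}^{-1}H_{1})=0$.

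{\it Part 3):} Take $h=\lfloor\nu r/(r+1)\rfloor$, so that $1\leq h\leq\nu-1$, and put $n_{j}=a_{j}+r(\nu-h)$. Let $\pi_{1},\ldots,\pi_{r}$ be real polynomials of degree $\nu-h$ whose $r(\nu-h)$ roots are real, nonzero and distinct. Put $K_{*}=\diag(\pi_{1},\ldots,\pi_{r})$ and $J=K_{*}^{-1}$.

The matrices $\Delta=K_{*}\Delta_{0}$ with $\deg\Delta_{0}<h$ are $\nu$-term gains. By Lemma \ref{lem4}, the range of $\Lambda$ therefore contains $\bigoplus_{j}\R[z]_{<a_{j}}$. Next, let $\pi_{b}(\zeta)=0$ and let $\xi$ be a constant row. Then $\Delta=K_{*}v_{b}\xi/(z-\zeta)$ is also a $\nu$-term gain, and by (\ref{eq:pole}) its image in $\mathcal{Q}_{j}$ is $\xi F_{*}(\zeta)^{j-1}v_{b}/(z-\zeta)$.

The last entry of $g(\zeta)^{-1}v_{b}$ is a nonzero multiple of $\zeta^{h(r-b)}$. This vector is thus cyclic for $S_{+}$, and the vectors $F_{*}(\zeta)^{j-1}v_{b}$, $1\leq j\leq r$, form a basis of $\R^{r}$. A suitable $\xi$ then produces $1/(z-\zeta)$ in any chosen $\mathcal{Q}_{j}$ and zero in the others. By Lemma \ref{lem5}, $\Lambda$ is onto.

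Since $n_{j}=2hj+\nu r-(r+1)h$ and $\nu r\geq(r+1)h$, the minimum of $n_{j}/j$ is $n_{r}/r=\nu+h(r-1)/r$. Lemma \ref{lem3} gives the lower bound. The comparisons with $m_{\nu}$ follow from
\[
m_{\nu}\leq\frac{2\nu r}{r+1}=\nu+\frac{r-1}{r}\cdot\frac{\nu r}{r+1}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm3}]
Represent a two-dimensional subspace of $\R^{2+\ell}$, called a plane below, as the column space of $\left[\begin{smallmatrix}X\\K\end{smallmatrix}\right]$ with $X\in\R^{2\times2}$ and $K\in\R^{\ell\times2}$. Write
\begin{equation}\label{eq:gr}
\det\big((\lambda-1)X+H(z)K\big)=\lambda^{2}\det X+\lambda\,\widetilde{c}_{1}(z)+\widetilde{c}_{2}(z).
\end{equation}
By the Cauchy--Binet formula, the Taylor coefficients of $\widetilde{c}_{1}$ and $\widetilde{c}_{2}$ are linear forms in the Pl\"ucker coordinates of the plane. If $\det X\neq0$, we may normalize $X=I$. The plane then corresponds to a D-type gain $K$, and $\widetilde{c}_{j}=c_{j}$.

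{\it Part 1):} The conditions
\begin{equation}\label{eq:six}
\ord\widetilde{c}_{1}\geq2,\qquad\ord\widetilde{c}_{2}\geq4
\end{equation}
are six real linear equations on the Grassmannian of planes in five-dimensional space, which has dimension $6$ and degree $5$ (see \cite{bb}). Six generic real linear equations have five complex solutions on it, and at least one of them is real. By compactness of the real Grassmannian, any six real linear equations have a real solution. It remains to show that, for almost every $H\in\A_{4}^{2\times3}$, no real solution has $\det X=0$. We divide such planes into three families.

\begin{enumerate}
\item[i)] $X=0$. This family has dimension $2$, and $K$ has rank $2$. The condition $\det(HK)\equiv0\pmod{z^{4}}$ has codimension at least $4$ in $H$, by Lemma \ref{lem2}.
\end{enumerate}
If $X$ has rank one, choose the basis of the plane so that $X=[x\ \ 0]$ and $K=[k_{1}\ \ k_{2}]$, with $x\neq0$ and $k_{2}\neq0$. Then $\widetilde{c}_{1}=\det[x\ \ Hk_{2}]$ and $\widetilde{c}_{2}=\det[Hk_{1}-x\ \ Hk_{2}]$.
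\begin{enumerate}
\item[ii)] $k_{1}$ is a multiple of $k_{2}$. We may take $k_{1}=0$, so this family has dimension $1+2=3$. The condition $\det[x\ \ Hk_{2}]\equiv0\pmod{z^{4}}$ has codimension $4$ in $H$.

\item[iii)] $k_{1}$ and $k_{2}$ are independent. This family has dimension at most $5$. The affine map $H\mapsto(Hk_{1}-x,Hk_{2})$ is onto $\A_{4}^{2}\times\A_{4}^{2}$. Write these two vectors as $(\alpha_{1},\alpha_{2})$ and $(\beta_{1},\beta_{2})$ in a basis whose first vector is $x$. Then (\ref{eq:six}) says that $\ord\beta_{2}\geq2$, which has codimension $2$, and that $\alpha_{2}\beta_{1}=\alpha_{1}\beta_{2}$ in $\A_{4}$. Fix $\alpha_{1}$ and $\beta_{2}$. The elements $\beta_{1}$ of order $o$ have codimension $o$, where $o=4$ stands for $\beta_{1}=0$. For each of them, multiplication by $\beta_{1}$ has rank $4-o$, so the admissible $\alpha_{2}$ have codimension at least $4-o$. The total codimension in $H$ is at least $6$.
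\end{enumerate}
In each case the codimension exceeds the dimension of the family. Hence the plants that admit a solution with $\det X=0$ form a set of positive codimension. All other plants have $\mu_{1}\geq2$, and Theorem \ref{thm1} gives equality for almost every plant.

{\it Part 2):} We have $m(2,8)=5/2$, so Theorem \ref{thm2} provides the first open set. For the second, identify $\R^{2}$ with $\C$ and $\R^{4}$ with $\C^{2}$. For real $z$, let $H(z)$ be the map
\[
(w_{1},w_{2})\mapsto f_{1}w_{1}+f_{2}w_{2},\qquad f_{1}=1+\ii z^{2},\quad f_{2}=z+\ii z^{4}.
\]
We claim that no real plane satisfies
\begin{equation}\label{eq:eight}
\ord\widetilde{c}_{1}\geq3,\qquad\ord\widetilde{c}_{2}\geq5.
\end{equation}

A plane is the range of an injective real-linear map $w\mapsto\alpha w+\beta\overline{w}$ from $\C$ to $\C^{3}$. With the row $\omega=(\lambda-1,f_{1},f_{2})$ and real $\lambda$, the determinant (\ref{eq:gr}) is
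\[
|\omega\alpha|^{2}-|\omega\beta|^{2}=\omega Q\omega^{*},\qquad Q=\alpha\alpha^{*}-\beta\beta^{*}.
\]
The Hermitian $3\times3$ matrix $Q$ is singular. It is not zero, for otherwise $\beta=e^{\ii\theta}\alpha$ for some real $\theta$, and the map would not be injective.

Index $Q$ by $0,1,2$, and write $2Q_{01}=x_{1}+\ii y_{1}$, $2Q_{02}=x_{2}+\ii y_{2}$ and $2Q_{12}=x_{3}+\ii y_{3}$. Put $\tau=x_{1}+x_{2}z+y_{1}z^{2}+y_{2}z^{4}$. Expanding $\omega Q\omega^{*}$ gives $\widetilde{c}_{1}=\tau-2Q_{00}$ and
\[
\widetilde{c}_{2}\equiv Q_{00}-\tau+Q_{11}(1+z^{4})+Q_{22}z^{2}+x_{3}z-y_{3}(z^{3}-z^{4})\pmod{z^{5}}.
\]
The first condition in (\ref{eq:eight}) forces $x_{1}=2Q_{00}$ and $x_{2}=y_{1}=0$. The second then forces $Q_{11}=y_{2}=Q_{00}$ and $x_{3}=Q_{22}=y_{3}=0$. Therefore
\[
Q=Q_{00}\begin{bmatrix}1&1&\ii/2\\1&1&0\\-\ii/2&0&0\end{bmatrix},\qquad\det Q=-\tfrac14Q_{00}^{3}.
\]
This matrix is either zero or nonsingular, which proves the claim.

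By compactness of the real Grassmannian, (\ref{eq:eight}) has no real solution for any plant whose first five Markov parameters are close to those of $H$. Since $\mu>2$ implies (\ref{eq:eight}), these plants have $\mu_{1}\leq2$. Finally, the plant above has $H_{0}=[I\ \ 0]$ and $H_{1}=[0\ \ I]$. The equations $H_{0}K=I$ and $H_{1}K=0$ are thus solvable for all nearby plants, and their solution gives $\mu\geq2$.
\end{IEEEproof}

\section{Illustrative Examples}\label{sec5}

{\it Example 1:} Consider the over-actuated plant and the D-type gain
\[
G(s)=\begin{bmatrix}s^{-1}&-s^{-1}&s^{-2}\\ s^{-3}-s^{-5}&s^{-1}-s^{-2}&0\end{bmatrix},\qquad
\Gamma(s)=s\begin{bmatrix}1&0\\0&1\\1&0\end{bmatrix}.
\]
Direct multiplication gives
\[
F(z)=\begin{bmatrix}-z&1\\z^{4}-z^{2}&z\end{bmatrix},\qquad F(z)^{2}=z^{4}I.
\]
Although $F(0)\neq0$, every two trials integrate the error four times. Hence $\mu=2$, and every trackable trajectory is learned with
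\[
\|e_{2k}\|_{\infty}\leq\frac{T^{4k}}{(4k)!}\,\|e_{0}\|_{\infty}.
\]
For comparison, the right inverses of $CB$ are the gains
\[
K=\begin{bmatrix}1&1\\0&1\\a&b\end{bmatrix},\qquad a,b\in\R.
\]
They give $\tr F=(1-a)z+O(z^{2})$ and $\det F=-az^{2}+O(z^{3})$. The two leading coefficients cannot both vanish, so each of these gains has $\mu=1$. Transposing $G$ and $\Gamma$ gives an under-actuated plant with the same exponents.

{\it Example 2:} Let $q=9$. With $p=9$ actuators, the best D-type exponent is $1$ for almost every plant. With $p=10$, the right inverses of $CB$ reach at most $10/9$ for almost every plant, whereas the limit is $m(9,90)=2$. A PID-type gain then has $270$ parameters. Counting equations, this suffices to cancel three coefficients of the $9\times9$ learning operator, whereas the limit is $m(9,270)=6$. By Theorem \ref{thm2}, each of the two limits is attained on an open set of plants.

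\section{Conclusions}\label{sec6}

We have determined how far tuning can improve the geometric rate of trackability-based ILC for continuous-time linear plants of relative degree one. For almost every plant of sufficiently high order, an $M$-parameter family of gains satisfying C2) cannot exceed the factorial exponent $m(r,M)$. For non-square plants and $\nu$-term gains, real gains attain this exponent on an open set, and in general they do not attain it almost everywhere. For square plants, the generic D-type exponent is $1$. For square plants with $\nu\geq2$, we have located the optimal exponent within an interval of length less than $1$, and its exact value remains open in general.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem1}]
If $\mu=\infty$, then $F^{r}=0$ by the Cayley--Hamilton theorem, and (\ref{eq:err}) gives the assertion. Let $\mu$ be finite. Some $j$ has $\ord c_{j}=j\mu$, and $|c_{j}(z)|\leq\binom{r}{j}\rho(F(z))^{j}$. By this and C1), there are $\delta,\sigma,\alpha_{1}>0$ such that, for $|z|\leq\delta$, the matrices $H$ and $K$ are analytic, the $r$th singular value of $H(z)$ is at least $\sigma$, and $\rho(F(z))\geq\alpha_{1}|z|^{\mu}$. Since $W_{k}=F^{k}H$ for $q\leq p$ and $W_{k}=HF^{k}$ for $q>p$,
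\begin{equation}\label{eq:low}
\|W_{k}(z)\|\geq\sigma\|F(z)^{k}\|\geq\sigma(\alpha_{1}z^{\mu})^{k},\qquad0<z\leq\delta.
\end{equation}

{\it Upper bound:} The identity $F^{k}=-\sum_{j}c_{j}F^{k-j}$, valid for $k\geq r$, gives $\ord F^{k}\geq\mu(k-r)$ by induction. For $k\geq r$, put $N_{k}=\lceil\mu(k-r)\rceil$. Then $W_{k}=\sum_{a\geq N_{k}}W_{k,a}z^{a}$, and Cauchy's estimate gives $\|W_{k,a}\|\leq\beta_{1}^{k}\delta^{-a}$ for a constant $\beta_{1}$. The convolution kernel in (\ref{eq:err}) is $\phi_{k}(t)=\sum_{a}W_{k,a}t^{a}/a!$. As $(N_{k}+a)!\geq N_{k}!\,a!$,
\begin{equation}\label{eq:ker}
\|\phi_{k}(t)\|\leq\beta_{1}^{k}\,\frac{(t/\delta)^{N_{k}}}{N_{k}!}\,e^{t/\delta},\qquad t\geq0.
\end{equation}
Stirling's formula gives $N_{k}!=(k!)^{\mu}e^{O(k)}$, and the upper bound follows from $\varepsilon_{k}\leq T\|\phi_{k}\|_{\infty}$.

{\it Lower bound:} Let $\psi_{k}(t)=\int_{0}^{t}\phi_{k}(\tau)d\tau$. Its columns are the errors $e_{k}$ for the constant differences $u_{d}-u_{0}=v_{1},\ldots,v_{p}$. Hence $\|\psi_{k}(t)\|\leq\sqrt{p}\,\varepsilon_{k}$ on $[0,T]$. By (\ref{eq:ker}) and $t\leq e^{t}$, there are constants $\beta_{2}$ and $\gamma\geq1/\delta$ with
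\[
\|\psi_{k}(t)\|\leq\beta_{2}^{k}(k!)^{-\mu}e^{\gamma kt},\qquad t\geq0,\quad k\geq r.
\]
The Laplace transform of $\psi_{k}$ is $s^{-2}W_{k}(1/s)$. Evaluate it at $s=\kappa k$, where $\kappa\geq\gamma+1$, and split the integral at $t=T$. With (\ref{eq:low}) and $k^{k}\leq e^{k}k!$, we obtain
\[
\frac{\sigma}{(\kappa k)^{2}}\big(\alpha_{1}(e\kappa)^{-\mu}\big)^{k}(k!)^{-\mu}
\leq\sqrt{p}\,\varepsilon_{k}+\big(\beta_{2}e^{-(\kappa-\gamma)T}\big)^{k}(k!)^{-\mu}.
\]
Fix $\kappa$ so large that $\beta_{2}e^{-(\kappa-\gamma)T}\leq\frac12\alpha_{1}(e\kappa)^{-\mu}$. For large $k$, the last term is then at most half of the left-hand side, and the lower bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem2}]
We first show that, for all $N,L\geq0$, the set
\[
\mathcal{Z}_{N,L}=\big\{(b,X,c)\in\A_{L}^{N}\times\A_{L}^{N\times N}\times\A_{L}^{1\times N}:\ cX^{i}b=0,\ 0\leq i<N\big\}
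\]
has codimension at least $NL$. We use induction on $N$, the case $N=0$ being trivial. The part with $b=0$ has codimension $NL$. For $0\leq o<L$, the vectors $b$ of order $o$ have codimension $No$. It is therefore enough to show that the fiber over each such $b$ has codimension at least $N(L-o)$.

Write $b=z^{o}Pv_{1}$ with $P$ invertible over $\A_{L}$. After the linear change of variables $(X,c)\mapsto(P^{-1}XP,cP)$, the fiber is given by $cX^{i}v_{1}\equiv0\pmod{z^{L-o}}$ for $0\leq i<N$. Split off the first coordinate:
\[
c=\begin{bmatrix}c^{0}&c'\end{bmatrix},\qquad X=\begin{bmatrix}*&*\\b'&X'\end{bmatrix}.
\]
By induction on $i$, the vector $X^{i+1}v_{1}$ differs from $\left[\begin{smallmatrix}0\\(X')^{i}b'\end{smallmatrix}\right]$ by an $\A_{L}$-linear combination of $v_{1},Xv_{1},\ldots,X^{i}v_{1}$. Modulo $z^{L-o}$, the equations thus imply $c^{0}=0$ and $(b',X',c')\in\mathcal{Z}_{N-1,L-o}$. These conditions involve disjoint sets of variables, so their codimension is at least $(L-o)+(N-1)(L-o)=N(L-o)$. This completes the induction.

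Now put $N=r-1$ and write
\[
F=\begin{bmatrix}a&c\\b&X\end{bmatrix},\qquad\det(\lambda I-F)=(\lambda-a)\det(\lambda I-X)-c\,\adj(\lambda I-X)\,b.
\]
Prescribe the characteristic polynomial of $F$, and fix $(b,X)$. The trace determines $a$. The admissible rows $c$, if there are any, form a translate of the linear space $\{c:\ c\,\adj(\lambda I-X)b=0\}$. This space is contained in the fiber of $\mathcal{Z}_{N,L}$ over $(b,X)$, because $\det(\lambda I-X)$ is monic and $\adj(\lambda I-X)/\det(\lambda I-X)=\sum_{i\geq0}X^{i}\lambda^{-i-1}$ as a formal series. Partitioning the pairs $(b,X)$ by the dimension of that fiber, we see that the matrices with a prescribed characteristic polynomial form a set of dimension at most
\[
\dim\mathcal{Z}_{N,L}\leq(N^{2}+2N)L-NL=(r^{2}-r)L.
\]
The characteristic polynomials allowed in the lemma form a space of dimension $rL-\sum_{j}n_{j}$. Hence the set in the lemma has dimension at most $r^{2}L-\sum_{j}n_{j}$.
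\end{IEEEproof}

\end{document}
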